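# A Short Convergence Proof for the Reference Objective Procedure with Nearest-Point Responses -- and Its Limits under Penalty Scalarization

Claude

*Autonomous unpublished manuscript*

## SUMMARY

This paper reexamines the convergence of the interactive procedure in Wierzbicki's 1979 study of reference objectives. The procedure has a penalty coefficient $\rho$, a perturbation size $\alpha$ and a minimal concession $\beta$. The set of attainable objectives is convex throughout. The results are the following:

-- If the responses are nearest attainable points, which is how the original proof treats them, convergence follows from the triangle inequality and one convex combination. The argument covers all $\alpha,\beta\in(0,1]$ and any norm in which the basis vectors have length one. It also gives a better rate.

-- If the responses are only required to minimize the penalty scalarizing function, as in the original wording, the statement is false. For every $\rho>1$ there is a nonconvergent run with $\alpha=\beta=1$ and at most four objectives.

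-- For such responses and $n$ objectives bounded below, convergence holds under either of two further conditions. One is that the responses to the unperturbed reference points are nearest points. The other is that $\rho>n$ and $\alpha/\beta$ lies below an explicit bound.

## 1. INTRODUCTION

A decision maker names aspiration levels, a model answers with attainable levels, and the decision maker revises the aspirations. Wierzbicki 1979 [7] gave rules for this exchange and stated, in his Lemma 7, that the gap between aspiration and answer tends to zero on a convex attainable set. The other lemmas of [7] mainly survey or complement earlier work. Lemma 7 is announced as new and has a detailed proof, so we regard it as the main theorem. Two questions arise:

-- How much geometry does its proof need?

-- Which property of the answers makes it true?

The reference point approach was later implemented by Kallio, Lewandowski and Orchard-Hays 1980 [2] and developed further by Wierzbicki 1982 [8]. However, the appendix of [7] is the only proof of this lemma known to us. It selects a plane by an extremal angle, constructs a separating line and several auxiliary points, and estimates chords of a circle. It is written for $\alpha=1$ and unattainable reference points. Chapter 2 replaces it by a few lines that need neither restriction. The underlying fact, convexity of the distance to a convex set, is classical; see, for example, [1].

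The second question calls for care. The procedure in [7] obtains its responses by minimizing a penalty function. The proof, however, starts from a ball about the reference point that is tangent to the attainable set at the response. It uses the nearest-point property again in its estimate (A3) and, as we read it, in its comparison of angles. Minimizers of the penalty function need not be nearest points, and this gap cannot be closed: **taken word for word, Lemma 7 of [7] is false.** Chapter 2 therefore proves the theorem under the hypothesis on which the original proof rests. Chapter 3 gives the counterexamples and two convergence results for the penalty function itself. No result of [7] is assumed.

## 2. BASIC THEORY

### The Procedure

Let $Q_0\subset R^n$ be the nonempty set of attainable objectives, all of which are to be minimized. The norm is Euclidean unless stated otherwise. Write $x_+$ for the componentwise positive part of $x$, and $x_-=(-x)_+$. For $\rho>1$ and $c=\rho-1$, the penalty scalarizing function (12) of [7] is

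$$(1)\qquad s(\bar q,q)=-\|x\|^2+\rho\|x_+\|^2=c\|x_+\|^2-\|x_-\|^2,\qquad x=q-\bar q .$$

A *penalty response* to a reference point $\bar q$ minimizes $s(\bar q,\cdot)$ over $Q_0$. A *nearest-point response* minimizes $\|\cdot-\bar q\|$ over $Q_0$.

Fix $\alpha,\beta\in(0,1]$. At stage $i$ the model gives a response $\hat q_i$ to $\bar q_i$. It also gives responses $\hat q_{i,j}$ to the perturbed points

$$(2)\qquad \bar q_{i,j}=\bar q_i+\alpha d_ie_j,\qquad d_i=\|\hat q_i-\bar q_i\|,\qquad j=1,\dots,n,$$

where $e_j$ are the basis vectors. The decision maker then chooses any $\bar q_{i+1}$ satisfying

$$(3)\qquad \bar q_{i+1}-\bar q_i=\sum_j\eta_j(\hat q_{i,j}-\bar q_i),\qquad \eta_j\ge0,\qquad t_i=\sum_j\eta_j\le1,$$

$$(4)\qquad \|\bar q_{i+1}-\bar q_i\|\ge\beta d_i .$$

The coefficients $\eta_j$ may depend on $i$. These are the rules (19)-(21) of [7]. A *run* is an infinite sequence of such stages, so the responses and moves are assumed to exist. A run *converges* if $d_i\to0$.

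### Order Preservation

The function (1) is a sum of strictly increasing functions of the coordinates of $q$. Hence penalty responses are Pareto-minimal. The Hilbert space form of this fact is the other principal claim of [7]. We record a short proof, although nothing below depends on it.

Let $D$ be a closed convex cone in a real Hilbert space and $D^*=\{y:\langle y,z\rangle\ge0\ \ \forall z\in D\}$. Let $u(x)$ and $v(x)$ be the unique points of $-D$ and $D^*$ nearest to $x$. Moreau's theorem [3] states that $x=u(x)+v(x)$ and $\langle u(x),v(x)\rangle=0$.

**Lemma 1** (Order Preservation -- Wierzbicki 1975 [6]). *If $D\subseteq D^*$ and $\rho>1$, both $-\|x\|+\rho\|v(x)\|$ and $-\|x\|^2+\rho\|v(x)\|^2$ increase strictly when $x$ is replaced by $y=x+k$ with $k\in D\setminus\{0\}$.*

*Proof.* Put $a=\|v\|=\operatorname{dist}(\cdot,-D)$ and $b=\|u\|=\operatorname{dist}(\cdot,D^*)$. The competitors $u(y)-k\in-D$ and $v(x)+k\in D^*$ give $a(x)\le a(y)$ and $b(y)\le b(x)$. If both were equalities, uniqueness would give $u(y)-u(x)=k=v(y)-v(x)$, and so $y-x=2k$, a contradiction. The two functions equal $\rho a-\sqrt{a^2+b^2}$ and $(\rho-1)a^2-b^2$. Each is strictly increasing in $a\ge0$ and strictly decreasing in $b\ge0$. ∎

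The two weak inequalities also appear in Németh 2026 [4, Lemmas 3.1 and 5.4].

### Convergence of the Procedure

The main result is the following.

**Lemma 2** (Convergence with Nearest-Point Responses). *Let $R^n$ carry any norm with $\|e_j\|=1$ for all $j$. Let $Q_0$ be convex and $\alpha,\beta\in(0,1]$. Every run with nearest-point responses satisfies*

$$(5)\qquad d_{i+1}\le\Big(1-\frac{\beta}{1+2\alpha}\Big)d_i ,$$

*and hence converges.*

*Proof.* The point $\hat q_{i,j}$ is at least as near to $\bar q_{i,j}$ as $\hat q_i$ is. By (2) and the triangle inequality,

$$\|\hat q_{i,j}-\bar q_i\|\le\|\hat q_i-\bar q_{i,j}\|+\alpha d_i\le(1+2\alpha)d_i .$$

So (3) and (4) give $\beta d_i\le(1+2\alpha)t_id_i$. By convexity, $y=(1-t_i)\hat q_i+\sum_j\eta_j\hat q_{i,j}$ lies in $Q_0$, and (3) gives $y-\bar q_{i+1}=(1-t_i)(\hat q_i-\bar q_i)$. Therefore

$$d_{i+1}\le\|y-\bar q_{i+1}\|=d_i-t_id_i\le d_i-\frac{\beta}{1+2\alpha}\,d_i .\qquad ∎$$

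The original proof compares $\bar q_{i+1}$ with the old response $\hat q_i$, which requires control of angles. Here the comparison point $y$ is moved by the same rule as the reference point, so the gap is multiplied by exactly $1-t_i$.

For $\alpha=1$, the factor in (5) is $1-\beta/3$, against $1-\frac{\sqrt2-1}{2}\beta\approx1-0.207\beta$ in [7]. The steps have length at most $(1+2\alpha)d_i$ and are thus summable, so $\bar q_i$ and $\hat q_i$ have a common limit. For nearest-point responses, the lemma also confirms the expectation in [7] that other norms can be used.

## 3. APPLICATION TO PENALTY SCALARIZATION

### When Penalty Responses Are Nearest Points

Let $Q_0$ be convex, and let $\hat q$ be a penalty response with $\hat q\ge\bar q$ componentwise. This is the configuration from which the proof in [7] starts. The function (1) is continuously differentiable in $q$, with gradient $2(cx_++x_-)$. At $\hat q$ this gradient is $2c(\hat q-\bar q)$. Minimality gives $\langle\hat q-\bar q,q-\hat q\rangle\ge0$ for all $q\in Q_0$, and hence $\|q-\bar q\|\ge\|\hat q-\bar q\|$.

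Such a response is therefore a nearest point, and Lemma 2 applies to every run whose responses are all of this kind. In general, however, the term $-\|x_-\|^2$ can draw the response to a distant part of $Q_0$.

### Failure of the Unrestricted Statement

**Lemma 3** (Nonconvergent Runs). *In each of the following cases there are a compact convex set $Q_0$ and a run with penalty responses in which $d_i$ stays bounded away from zero:*

*a) $n=2$, $1<\rho<2$, and any $\alpha,\beta\in(0,1]$;*

*b) $n=4$, $\rho\ge2$, and any $\alpha,\beta\in(0,1]$ with $\beta\le\sqrt2\,\alpha$.*

*In case b), all reference points can be chosen unattainable.*

Case a) is immediate. Let $Q_0$ be the segment from $A=(1,0)$ to $B=(0,1)$, and let $q=(1-\nu,\nu)$. Since $c<1$, both

$$s(A,q)=(c-1)\nu^2\qquad\text{and}\qquad s(A+he_1,q)=c\nu^2-(\nu+h)^2\quad(h>0)$$

have their only minimum at $B$. So at $\bar q_i=A$ we have $d_i=\sqrt2$, and the move to $B$ obeys (3) and (4). By symmetry, $A,B,A,B,\dots$ is a run. Case b) is proved in the Appendix.

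### Two Sufficient Conditions

We now assume that each objective is bounded below on $Q_0$. This is natural in [7], where the individual minima are offered to the decision maker as initial information. The first result shows that the nearest-point hypothesis is then needed only at the unperturbed points.

**Lemma 4** (Approach to the Attainable Set). *Let $Q_0$ be convex and bounded below, $\rho>1$, and $\alpha,\beta\in(0,1]$. Every run with penalty responses satisfies $\operatorname{dist}(\bar q_i,Q_0)\to0$. In particular, it converges if $\hat q_i$ is a nearest point to $\bar q_i$ for all large $i$, as is the case when $\hat q_i\ge\bar q_i$.*

The second result has no nearest-point hypothesis and restricts the parameters instead.

**Lemma 5** (Convergence for Small Perturbations). *Let $Q_0$ be convex and bounded below, $\rho>n$, and $\alpha,\beta\in(0,1]$ with*

$$(6)\qquad \frac{\alpha}{\beta}<\frac{\kappa}{1+\kappa},\qquad\text{where}\quad \kappa=\frac{\sqrt{\rho-1}-\sqrt{n-1}}{\sqrt{\rho-1}+1}.$$

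*Then every run with penalty responses satisfies $\sum_i d_i<\infty$.*

Both proofs are in the Appendix. As $\rho\to\infty$, the bound in (6) tends to $1/2$. By Lemma 3b), no value of $\rho$ allows it to be raised above $1/\sqrt2$ when $n=4$. By Lemma 3a), $\rho<2$ cannot be admitted when $n=2$, however small $\alpha$ is.

## 4. CONCLUSIONS

With nearest-point responses and a convex attainable set, the procedure converges for an elementary reason. Rule (4) forces the reference point to cover a fixed fraction of the way to some attainable point, and convexity reduces its distance to $Q_0$ by at least that fraction.

With penalty responses, convexity alone is not enough. For objectives bounded below, convergence is restored by nearest-point responses at the unperturbed reference points, or by $\rho>n$ together with (6). We have not determined the exact range of parameters in which all penalty runs converge.

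## APPENDIX: PROOFS OF LEMMAS 3b), 4 AND 5

### Proof of Lemma 3b)

*The set.* Put

$$\varepsilon=1/\rho,\qquad \theta=1-\varepsilon=c\varepsilon,\qquad \xi=\varepsilon^2/4,\qquad h=1-\xi,$$

$$\tau=\theta(\theta-\varepsilon)-\varepsilon/2,\qquad T=h^2/\alpha^2-\theta^2-\varepsilon^2 .$$

Since $\varepsilon\le\frac12\le\theta$, we have $T\ge2\theta\varepsilon-2\xi>\theta\varepsilon$. Hence $T>\varepsilon/2\ge-\tau$ and $cT>\theta^2>\tau$. We can therefore define $a,b>0$ by $a^2=\varepsilon(T+\tau)$ and $b^2=\varepsilon(cT-\tau)$. They satisfy $a^2+b^2=T$ and $ca^2-b^2=\tau$.

Let $Q_0$ be the triangle with vertices

$$A=(1,0,0,0),\qquad B=(0,1,0,0),\qquad P=(\varepsilon,\varepsilon,a,-b).$$

Write its points as $q=\mu A+\nu B+\lambda P$, with $\mu,\nu,\lambda\ge0$ summing to one.

*The response to $A$.* Expansion gives

$$\text{(A1)}\qquad s(A,q)=c(\nu+\lambda\varepsilon)^2-(\nu+\lambda\theta)^2+\tau\lambda^2=(c-1)\nu^2-\tfrac{\varepsilon}{2}\lambda^2 .$$

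As $c\ge1$, it follows that $s(A,q)-s(A,P)\ge\frac\varepsilon2(1-\lambda)$. The only response is $P$, at distance $h/\alpha$ from $A$. The second perturbed point is thus $R=(1,h,0,0)$.

*The response to $R$.* Let $y=\nu+\lambda\varepsilon$ be the second coordinate of $q$, so that $1-y=\mu+\lambda\theta$. Put

$$\psi(y)=c(y-h)_+^2-(h-y)_+^2+(1-y)^2 .$$

Then $s(R,q)=-1+H+\psi(y)$, where

$$H=1-(\nu+\lambda\theta)^2-(\mu+\lambda\theta)^2+\tau\lambda^2=2\mu\nu+2\varepsilon\lambda(1-\lambda)+\tfrac\varepsilon2\lambda^2\ge2\mu\nu+\tfrac\varepsilon2\lambda .$$

At $B$ we have $H=0$ and $\psi(1)=c\xi^2$. We claim that

$$\text{(A2)}\qquad s(R,q)-s(R,B)=H+\psi(y)-\psi(1)\ge\tfrac{\varepsilon^2}{16}(1-\nu).$$

If $\nu\ge\frac12$, then $H\ge\frac\varepsilon2(1-\nu)$. Also $\psi'\le2c\xi=\theta\varepsilon/2$ on $[0,1]$, and $1-y\le1-\nu$. So the difference in (A2) is at least $\frac\varepsilon2(1-\theta)(1-\nu)=\frac{\varepsilon^2}{2}(1-\nu)$.

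If $\nu<\frac12$, then $y<\frac34<h$ and $\psi(y)=\xi(2-\xi-2y)>\xi(\frac12-\xi)$. Since $H\ge0$, the difference is at least $\xi(\frac12-\rho\xi)\ge\xi/4=\varepsilon^2/16$.

This proves (A2), so the only response to $R$ is $B$.

*The cycle.* The move from $A$ to $B$ obeys (3) with $\eta_2=1$. It obeys (4) strictly, because $\beta h/\alpha<\sqrt2$. Exchanging the first two coordinates shows that the move back is admissible too. Thus $A,B,A,B,\dots$ is a run with $d_i=h/\alpha$.

*Unattainable reference points.* We use the standard stability of sharp minima; compare [5]. By (A1) and (A2), the two functions grow at least linearly with the distance from their minimizers in $Q_0$. The gradient of (1) is Lipschitz in $x$. Shifting the reference point by $\zeta$ therefore adds a function of $q$ with Lipschitz constant $O(\|\zeta\|)$, and for small $\zeta$ the minimizers do not change.

Hence every $\bar q_i$ sufficiently near $A$ has $\hat q_i=P$ and $\hat q_{i,2}=B$. Symmetrically, every $\bar q_i$ sufficiently near $B$ has $\hat q_i=P$ and $\hat q_{i,1}=A$.

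The positive vector $w=(1,1,(1-2\varepsilon+b)/a,1)$ satisfies $\langle w,q\rangle=1$ on $Q_0$. Start close to $A$ with $\langle w,\bar q_1\rangle<1$. Move alternately towards $B$ and $A$, each time by a fixed fraction $t<1$ of the way, with $t$ close to $1$. The points remain in the two neighborhoods, (4) persists, and $d_i$ stays close to $h/\alpha$. Finally,

$$1-\langle w,\bar q_{i+1}\rangle=(1-t)(1-\langle w,\bar q_i\rangle)>0 ,$$

so no $\bar q_i$ lies in $Q_0$, or even in $Q_0+R^4_+$. ∎

### Two Common Estimates

Let $Q_0$ be convex and $\delta_i=\operatorname{dist}(\bar q_i,Q_0)$. For each $q\in Q_0$, the point $(1-t_i)q+\sum_j\eta_j\hat q_{i,j}$ lies in $Q_0$ and differs from $\bar q_{i+1}$ by $(1-t_i)(q-\bar q_i)$. Therefore

$$\text{(A3)}\qquad \delta_{i+1}\le(1-t_i)\delta_i .$$

Next, let $r$ be $\bar q_i$ or one of the $\bar q_{i,j}$, let $\hat q$ be a penalty response to $r$, and put $x=\hat q-r$. Since $r\ge\bar q_i$, every $q\in Q_0$ satisfies

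$$c\|x_+\|^2-\|x_-\|^2\le s(r,q)\le c\|(q-r)_+\|^2\le c\|q-\bar q_i\|^2 .$$

Taking the infimum over $q$ gives

$$\text{(A4)}\qquad \|x_+\|\le\delta_i+\|x_-\|/\sqrt c .$$

### Proof of Lemma 4

If $\sum t_i=\infty$, then $\delta_i\to0$ by (A3). Suppose $\sum t_i<\infty$.

Let $m$ be a componentwise lower bound of $Q_0$, and put $N_i=1+\|\bar q_i-m\|$. In (A4) we have $\|x_-\|\le\|r-m\|$ and $\delta_i\le\delta_1$. Hence

$$\|x\|\le\delta_1+(1+c^{-1/2})\|r-m\| .$$

Apply this first to $r=\bar q_i$, which bounds $d_i$ by a multiple of $N_i$, and then to $r=\bar q_{i,j}$. We obtain $\|\hat q_{i,j}-\bar q_i\|\le CN_i$ with $C$ independent of $i$ and $j$. By (3) and (4),

$$\beta d_i\le\|\bar q_{i+1}-\bar q_i\|\le Ct_iN_i .$$

Thus $N_{i+1}\le(1+Ct_i)N_i$, so the $N_i$ are bounded. Since $t_i\to0$, we get $\delta_i\le d_i\to0$.

The last assertion of the lemma holds because $d_i=\delta_i$ whenever $\hat q_i$ is a nearest point. ∎

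### Proof of Lemma 5

Let $\sigma(x)$ be the sum of the coordinates of $x$. Put $\varphi(x)=\sigma(x)+\kappa\|x\|$ and $K=\sqrt n+\kappa$. Note that $0<\kappa<1$ and $\sqrt{n-1}+\kappa=(1-\kappa)\sqrt c$.

Every $x$ in (A4) satisfies $\varphi(x)\le K\delta_i$. Indeed, if $x_-=0$, this follows from $\|x\|\le\delta_i$. Otherwise $x_+$ has at most $n-1$ nonzero coordinates, and (A4) gives

$$\varphi(x)\le(\sqrt{n-1}+\kappa)\|x_+\|-(1-\kappa)\|x_-\|\le(\sqrt{n-1}+\kappa)\delta_i .$$

The function $\varphi$ is sublinear and $\varphi(e_j)=1+\kappa$. Hence $\varphi(\hat q_{i,j}-\bar q_i)\le K\delta_i+(1+\kappa)\alpha d_i$. By (3) and (A3),

$$\varphi(\bar q_{i+1}-\bar q_i)\le K(\delta_i-\delta_{i+1})+(1+\kappa)\alpha d_i .$$

By (4), the left side is at least $\sigma(\bar q_{i+1})-\sigma(\bar q_i)+\kappa\beta d_i$. With $V_i=\sigma(\bar q_i)+K\delta_i$, this yields

$$\text{(A5)}\qquad \big(\kappa\beta-(1+\kappa)\alpha\big)d_i\le V_i-V_{i+1}.$$

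The coefficient of $d_i$ is positive by (6). Since $K\ge\sqrt n$, we have $V_i\ge\inf_{Q_0}\sigma>-\infty$. Summing (A5) gives $\sum_i d_i<\infty$. ∎
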